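\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Hkk}{\mathbb{H}_\kappa^k}
\newcommand{\dH}{d_{\mathbb{H}}}

\title{An Elementary Proof of the Minimax Rates\\ for Hyperbolic Hierarchical Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the separation between Euclidean and hyperbolic representations of hierarchies due to Rawal and Vishwanath. On a tree of depth $R$ and branching factor $m$, a bounded Euclidean representation of fixed dimension needs exponentially large Lipschitz constants, and the resulting Lipschitz class needs exponentially many samples. A hyperbolic representation needs only $O(1)$-Lipschitz readouts, and a hidden path can be learned at the optimal rate $\Theta(mR\log m)$. We write the embedding in explicit coordinates, so that one use of the distance formula gives both its distortion and its margin. Each statistical bound on path identification comes from one exponential moment at a single depth. The original lower bound requires a correction. It holds for average error in the oracle model, and for exact identification when leaves are observed, but it is false for average error when leaves are observed.
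\end{abstract}

\section{Introduction}

Taxonomies and other tree-shaped data are often represented in hyperbolic space \citep{NK}, where trees embed with distortion close to one \citep{Sarkar,DeSa}. \citet{RV} gave a statistical reason for this practice. When the readout is constrained to be Lipschitz, a bounded Euclidean representation pays a price exponential in the depth of the tree, and a hyperbolic representation does not.

The hyperbolic half of their argument rests on Sarkar's construction, which places children by M\"obius maps and spherical codes. Its distortion analysis is imported from earlier papers, as is the separation of subtrees by cones. Their optimality proof combines a Varshamov--Gilbert packing, a mutual information bound and Fano's inequality.

Here we prove the separation without these tools. The main observation is that digit coordinates in the upper half-plane reproduce a weighted tree metric up to a small \emph{additive} error. Such an error bounds the distortion. It also survives subtracting one distance from another, so the bisector of each edge cuts off the subtree below that edge with a constant margin.

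\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Euclidean lower bound:} a single closest pair of leaves gives both the exponential Lipschitz constant and the exponential sample complexity. No fat-shattering theorem is used.
\item \textbf{Hyperbolic realizability:} one calculation gives distortion $1+\epsilon$ and margin $\lambda/2$ for all trees with edge weights at least $\lambda$, and all $\epsilon>0$, under the curvature condition of \citet{RV}.
\item \textbf{Optimality:} we prove matching bounds of order $mR\log m$ with explicit constants. The upper bound drops a $\log R$ term from the original. We also disprove the original transfer of the average-error lower bound from the oracle model to observed leaves.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:setup} fixes the model. Section~\ref{sec:euclid} treats Euclidean representations, and Section~\ref{sec:rank} records the accompanying rank bound. Section~\ref{sec:hyp} contains the embedding, the minimax rate and the counterexample. Section~\ref{sec:disc} discusses earlier work.

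\section{Model and Setup}\label{sec:setup}

We work in the model of \citet{RV}. Logarithms are natural.

\begin{definition}[Weighted tree]
Let $T$ be a rooted tree with root $r$ and edge weights at least $\lambda>0$. Its weighted path metric, also called the correlation metric, is denoted by $d$. The subtree $T_a$ consists of $a$ and its descendants. When $T$ has depth $R$, its \emph{leaves} $L_R$ are the vertices at depth $R$. A \emph{representation} is a map $\phi$ from the vertices to a metric space.
\end{definition}

\begin{definition}[Regular growth]
Let $m>1$ and $0<\eta<\frac14\log m$. The tree has \emph{regular growth} if $|L_R|\ge e^{(\log m-\eta)R}$ and each vertex at depth $\lfloor R/2\rfloor$ has at most $e^{(\log m+\eta)R/2}$ leaves below it.
\end{definition}

Both conditions are part of the regular growth event of \citet{RV}. Dividing one by the other, the number $M$ of vertices at depth $\lfloor R/2\rfloor$ that have a leaf below them satisfies
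\begin{equation}\label{eq:M}
M\ge e^{(\log m-3\eta)R/2}>1 .
\end{equation}

\paragraph{Hyperbolic space.}
Let $\Hkk$ be hyperbolic space of dimension $k\ge2$ and curvature $-\kappa$. It contains an isometric copy of the half-plane $\{(x,y):y>0\}$, in which distance is given by
\begin{equation}\label{eq:dist}
2\cosh\Bigl(\sqrt\kappa\,\dH\bigl((x,y),(x',y')\bigr)\Bigr)=\frac{(x-x')^2+y^2+y'^2}{yy'} .
\end{equation}
The points equidistant from two distinct points of $\Hkk$ form a totally geodesic hyperplane, their \emph{bisector}. We need no other hyperbolic geometry.

\subsection{The Learning Protocol}\label{sec:protocol}

\paragraph{Data generation.}
Take the complete $m$-ary tree, $m\ge2$, and identify its leaves with $[m]^R$. The unknown parameter is a path $\theta\in[m]^R$. To generate a sample, draw a uniform depth $I\in[R]$, and then a uniform leaf $X$ among those beginning with $\theta_1,\dots,\theta_{I-1}$. Put $C=X_I$, so that $(I,C)$ is uniform on $[R]\times[m]$. The clean label is $\ind\{C=\theta_I\}$. The observed label $Y$ is the clean label flipped independently with probability $\rho\in(0,1/2)$.

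\paragraph{Observation models.}
The learner receives $n$ independent samples. In the \emph{canonical protocol} it sees $(\phi(X),I,Y)$, for a known representation $\phi$ that does not depend on $\theta$. In the \emph{oracle model} it sees $(I,C,Y)$.

\paragraph{Loss.}
The \emph{average error} of an estimate is the fraction of depths it gets wrong,
\[
\ell=\frac1R\,\#\{i:\hat\theta_i\ne\theta_i\}.
\]
The predictor $\ind\{C=\hat\theta_I\}$ disagrees with the clean label with probability $2\ell/m\le\ell$. Conversely, from any predictor $[R]\times[m]\to\{0,1\}$ with disagreement probability $p$, we get an estimate with $\ell\le mp$ by choosing at each depth a child predicted positive, if there is one. Lower bounds on $\ell$ in the oracle model therefore cover improper learners too.

\section{Euclidean Lower Bound}\label{sec:euclid}

Assume regular growth, and let $\phi$ map the leaves into a ball of radius $B$ in $\R^k$. Choose one leaf below each of the $M$ vertices counted in \eqref{eq:M}, and call this set $S$. Let $u^*,v^*$ be distinct members of $S$ whose images are \emph{closest}, and put $\sigma=\|\phi(u^*)-\phi(v^*)\|_2$.

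\begin{lemma}[Closest pair]\label{lem:pair}
We have $\sigma\le4BM^{-1/k}$.
\end{lemma}
\begin{proof}
The $M$ open balls of radius $\sigma/2\le B$ around the images of $S$ are disjoint and lie in a ball of radius $2B$. Comparing volumes gives $M(\sigma/2)^k\le(2B)^k$.
\end{proof}

Let $a$ be the lowest common ancestor of $u^*$ and $v^*$. Its depth is less than $R/2$. The \emph{canonical cut} $g:L_R\to\{-1,0,1\}$ equals $1$ below the child of $a$ leading to $u^*$, equals $-1$ below the child leading to $v^*$, and vanishes elsewhere. Let $\mathcal H_\Lambda$ be the class of $\Lambda$-Lipschitz functions $\R^k\to[-1,1]$.

\begin{theorem}[Euclidean Lipschitz and sample lower bounds]\label{thm:euclid}
The cut $g$ extends to a $2/(\lambda R)$-Lipschitz function from $(T,d)$ to $[-1,1]$. Suppose that some $h\in\mathcal H_\Lambda$ satisfies
\[
|h(\phi(u^*))-g(u^*)|+|h(\phi(v^*))-g(v^*)|\le1 .
\]
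Then the following hold.
\begin{enumerate}
\item $\displaystyle\Lambda\ge\frac1{4B}\exp\Bigl(\frac{\log m-3\eta}{2k}R\Bigr)$.
\item For every learner given $n\le M/2$ noiseless examples drawn uniformly from $\phi(S)$, there is a target in $\mathcal H_\Lambda$ on which its mean absolute error is at least $1/4$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
A path between leaves with different values of $g$ passes through $a$, so it has length at least $\lambda R$. Hence $g$ is $2/(\lambda R)$-Lipschitz on the leaves. The formula $v\mapsto\min_{x\in L_R}\{g(x)+2d(v,x)/(\lambda R)\}$ of \citet{McShane}, clipped to $[-1,1]$, extends it.

\emph{Item 1.} The hypothesis gives $1\le h(\phi(u^*))-h(\phi(v^*))\le\Lambda\sigma$. Apply Lemma~\ref{lem:pair} and \eqref{eq:M}.

\emph{Item 2.} Because the pair was closest, all images of $S$ are at least $\sigma\ge1/\Lambda$ apart. So for each $A\subseteq S$, the function $z\mapsto\max\{0,1-\Lambda\operatorname{dist}(z,\phi(A))\}$ lies in $\mathcal H_\Lambda$ and labels $S$ by the indicator of $A$. (For empty $A$, take zero.) Choose $A$ uniformly, and condition on the sample and the learner's output. Flipping the labels of all unseen points preserves the conditional law of $A$. At least half of $S$ is unseen, so the errors before and after the flip sum to at least $1/2$. Thus the error is at least $1/4$ with probability at least $1/2$ for a random $A$, and hence for some fixed $A$.
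\end{proof}

\section{Low-Rank Prediction Spaces}\label{sec:rank}

The rank bound of \citet{RV} is independent of the separation. We include it for completeness, with essentially their proof.

For each internal vertex of the complete $m$-ary tree, consider the vectors in $\R^{L_R}$ that are supported below it, are constant on each child subtree, and sum to zero. These spaces have dimension $m-1$. They are mutually orthogonal, because vectors from two of them either have disjoint supports or one is constant on the support of the other. Choosing an orthonormal basis in each gives the $m^R-1$ \emph{tree-Haar wavelets}.

\begin{proposition}[Average alignment]
Let $\Pi$ be the orthogonal projection onto a subspace of dimension at most $k$. The average of $\|\Pi\psi\|_2^2$ over the wavelets $\psi$ is at most $k/(m^R-1)$.
\end{proposition}
\begin{proof}
For an orthonormal basis $(e_j)$ of the subspace, Bessel's inequality gives $\sum_\psi\|\Pi\psi\|_2^2=\sum_j\sum_\psi\langle\psi,e_j\rangle^2\le k$.
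\end{proof}

\section{Hyperbolic Realizability and the Minimax Rate}\label{sec:hyp}

We start with the embedding. The height of a vertex records its distance from the root, and its horizontal position records its address.

\begin{theorem}[Embedding and margin]\label{thm:embed}
Suppose that every vertex of $T$ has at most $\Delta$ children, where $\Delta\ge2$. Let $k\ge2$, $\epsilon>0$ and
\[
\sqrt\kappa\ge\frac{12\log\Delta}{\lambda\epsilon}.
\]
There is a representation $\phi$ in $\Hkk$ with the following properties.
\begin{enumerate}
\item For all vertices $u,v$, we have $d(u,v)\le\dH(\phi(u),\phi(v))\le(1+\epsilon)\,d(u,v)$.
\item For each vertex $b$ with parent $a$, the bisector of $\phi(a)$ and $\phi(b)$ separates $\phi(T_b)$ from the images of all other vertices with margin $\lambda/2$. The indicator of $T_b$ is realized by a $(1/\lambda)$-Lipschitz function on $\Hkk$.
\end{enumerate}
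\end{theorem}
\begin{proof}
Put $s=\sqrt\kappa$ and $t=1+\epsilon/2$. Number the children of each vertex $0,1,2,\dots$, and define $\phi(v)=(x_v,y_v)$ in the half-plane by
\[
y_v=e^{-st\,d(r,v)},\qquad x_r=0,\qquad x_b=x_a+j\,y_a\quad\text{if $b$ is child number $j$ of $a$.}
\]
From parent to child, the height is multiplied by at most $e^{-st\lambda}\le\Delta^{-6}\le1/(2\Delta)$. Summing the horizontal steps gives
\begin{equation}\label{eq:strip}
0\le x_v-x_a\le(\Delta-1)\,y_a\,(1+\Delta^{-1}+\Delta^{-2}+\cdots)=\Delta y_a\qquad(v\in T_a).
\end{equation}

Let $u,v$ have lowest common ancestor $a$, and write $D=\dH(\phi(u),\phi(v))$. Since $y_uy_v=y_a^2e^{-st\,d(u,v)}$, formula \eqref{eq:dist} becomes
\[
2\cosh(sD)=q\,e^{st\,d(u,v)},\qquad q=\frac{(x_u-x_v)^2+y_u^2+y_v^2}{y_a^2}.
\]
By \eqref{eq:strip}, $q\le\Delta^2+2\le\Delta^3$. Also $q\ge1/4$. This is clear if $a\in\{u,v\}$. Otherwise $u$ and $v$ lie in the subtrees of children with numbers $j\ne j'$. Applying \eqref{eq:strip} to those children gives $x_u\in x_a+y_a[j,j+\frac12]$ and $x_v\in x_a+y_a[j',j'+\frac12]$, so $|x_u-x_v|\ge y_a/2$.

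As $e^{sD}\le2\cosh(sD)\le2e^{sD}$, the number $e^{s(D-t\,d(u,v))}$ lies in $[q/2,q]\subseteq[\Delta^{-3},\Delta^3]$. Therefore
\begin{equation}\label{eq:add}
\bigl|\dH(\phi(u),\phi(v))-t\,d(u,v)\bigr|\le\frac{3\log\Delta}{s}\le\frac{\epsilon\lambda}{4}.
\end{equation}

\emph{Item 1.} This follows from \eqref{eq:add}, since $d(u,v)\ge\lambda$ for $u\ne v$.

\emph{Item 2.} The function $F(z)=\dH(z,\phi(a))-\dH(z,\phi(b))$ is $2$-Lipschitz, and its zero set is the bisector. In the tree, $d(v,a)-d(v,b)$ equals $d(a,b)$ on $T_b$ and $-d(a,b)$ elsewhere. By \eqref{eq:add}, $F(\phi(v))\ge t\lambda-\epsilon\lambda/2=\lambda$ on $T_b$, and likewise $F(\phi(v))\le-\lambda$ elsewhere. This gives the margin. The readout is $\frac12+\frac{F}{2\lambda}$, clipped to $[0,1]$.
\end{proof}

The learner can now read the address of a leaf from its image, by descending from the root with at most $mR$ half-space tests. What remains is to find one biased coin among $m$.

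\begin{theorem}[Achievability]\label{thm:upper}
Represent the complete $m$-ary tree as in Theorem~\ref{thm:embed}, and let $\alpha,\delta\in(0,1)$.
\begin{enumerate}
\item At each depth, the clean label is realized by a half-space with margin $\lambda/2$, and by a $(1/\lambda)$-Lipschitz readout.
\item In the oracle model, a polynomial-time estimator has $\ell<\alpha$ with probability at least $1-\delta$ whenever
\[
n\ge\frac{mR}{(1-2\rho)^2}\log\frac{m}{\alpha\delta}.
\]
\item In the canonical protocol, a polynomial-time estimator has $\hat\theta=\theta$ with probability at least $1-\delta$ whenever
\[
n\ge\frac{mR}{(1-2\rho)^2}\log\frac{m}{\delta}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Item 1.} On the leaves that can occur when $I=i$, the clean label is the indicator of the subtree at $(\theta_1,\dots,\theta_i)$. Apply Theorem~\ref{thm:embed}.

\emph{Item 2.} Let $N_{i,c}$ be the sum of $2Y-1$ over the samples with $(I,C)=(i,c)$, and let $\hat\theta_i$ maximize $N_{i,c}$ over $c$. For $c\ne\theta_i$, the difference $N_{i,c}-N_{i,\theta_i}$ is a sum of $n$ independent terms. Each is $1$ with probability $2\rho/(mR)$, is $-1$ with probability $2(1-\rho)/(mR)$, and is otherwise zero. With $z=\sqrt{(1-\rho)/\rho}$ and $\gamma=(1-2\rho)^2/(mR)$,
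\[
\Pr[N_{i,c}\ge N_{i,\theta_i}]\le\E\,z^{N_{i,c}-N_{i,\theta_i}}
=\Bigl(1-\frac{2-4\sqrt{\rho(1-\rho)}}{mR}\Bigr)^n\le e^{-n\gamma},
\]
because $4\sqrt{\rho(1-\rho)}=2\sqrt{1-(1-2\rho)^2}\le2-(1-2\rho)^2$. Hence $\Pr[\hat\theta_i\ne\theta_i]\le(m-1)e^{-n\gamma}$. The same bound holds for $\E\ell$, and Markov's inequality gives the claim.

\emph{Item 3.} Estimate $\theta_R$ as above, and copy $\theta_1,\dots,\theta_{R-1}$ from the leaf of any sample with $I=R$. The probability that no such sample exists is at most $e^{-n/R}\le e^{-n\gamma}$. The total failure probability is at most $me^{-n\gamma}\le\delta$.
\end{proof}

Each of items 2 and 3 implies the bound $O\bigl(mR\log(mR/\delta)/((1-2\rho)^2\alpha^2)\bigr)$ that \citet{RV} give for error $\alpha$. The lower bound also needs only one depth. Write
\[
\beta_\rho=D_{\mathrm{KL}}\bigl(\mathrm{Bern}(1-\rho)\,\|\,\mathrm{Bern}(\rho)\bigr)=(1-2\rho)\log\frac{1-\rho}{\rho}.
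\]

\begin{theorem}[Lower bound]\label{thm:lower}
Let $m\ge2$, $R\ge1$ and $0\le\alpha<1/2$. Suppose that a possibly randomized estimator satisfies either
\begin{enumerate}
\item[(a)] $\E\ell\le\alpha$ for every $\theta$, in the oracle model; or
\item[(b)] $\Pr[\hat\theta\ne\theta]\le\alpha$ for every $\theta$, in the canonical protocol with any representation.
\end{enumerate}
Then
\[
n\ge\frac{(1-2\alpha)^2}{8}\cdot\frac{mR\log m}{\beta_\rho}.
\]
\end{theorem}
\begin{proof}
Draw $\theta$ uniformly, and let $P$ be the joint law of $\theta$, the sample and $\hat\theta$. Put $\tau=\frac12-\alpha$. For some depth $i$, the event $A=\{\hat\theta_i=\theta_i\}$ has $P(A)\ge\frac12+\tau$. In case (a) this follows by averaging, and in case (b) we take $i=R$. In both cases $\theta_i$ influences the sample only through the labels at depth $i$.

Let $Q$ be the law of the same experiment with all labels at depth $i$ drawn from $\mathrm{Bern}(\rho)$. Under $Q$ the sample is independent of $\theta_i$, so $Q(A)=1/m$. A label changes its law only when $(I,C)=(i,\theta_i)$, so $\E_P\log(dP/dQ)=n\beta_\rho/(mR)$. By Jensen's inequality,
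\begin{align*}
\tau P(A)\log m-\frac{n\beta_\rho}{mR}
&=\E_P\log\Bigl(m^{\tau\ind_A}\frac{dQ}{dP}\Bigr)
\le\log\E_Q\,m^{\tau\ind_A}\\
&=\log\Bigl(1+\frac{m^\tau-1}{m}\Bigr)\le\tau m^{\tau-1}\log m .
\end{align*}
The last step uses $\log(1+x)\le x$ and $e^x-1\le xe^x$. Finally $m^{\tau-1}\le2^{\tau-1}\le(1+\tau)/2$, so $n\beta_\rho/(mR)\ge\frac12\tau^2\log m$.
\end{proof}

An estimator with $\Pr[\ell>\alpha]\le\delta$ has $\E\ell\le\alpha+\delta$. So for fixed $\rho,\alpha,\delta$ with $\alpha+\delta<1/2$, the minimax sample complexity is $\Theta(mR\log m)$, both for average error in the oracle model and for path identification in the canonical protocol.

\paragraph{A correction.}
\citet{RV} derive their lower bound in the oracle model. They then assert it for average error in the canonical protocol, on the ground that the oracle is more informative. But an observed leaf discloses a prefix of $\theta$, which the oracle withholds, and the assertion is false.

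\begin{proposition}[Leaves disclose the path]\label{prop:counter}
In the canonical protocol with an injective representation, some estimator has $\E\ell\le\frac1{n+1}+\frac1R$ for every $\theta$ and $n\ge1$.
\end{proposition}
\begin{proof}
Output the leaf of a sample with the largest depth $J$. Its first $J-1$ coordinates are correct, so $\ell\le(R-J+1)/R$. Moreover $\E[R-J]=\sum_{j=0}^{R-1}(j/R)^n\le R/(n+1)$.
\end{proof}

Thus $\lceil2/\alpha\rceil$ samples give expected average error at most $\alpha$ for all $R\ge2/\alpha$. This is why case (b) of Theorem~\ref{thm:lower} asks for the whole path.

\section{Discussion}\label{sec:disc}

\subsection{Related Work}

\paragraph{Hyperbolic representations.}
The model, the canonical cut, the idea of a Euclidean volume obstruction and the rate $mR\log m$ are due to \citet{RV}. The existence of $(1+\epsilon)$-embeddings of trees is due to \citet{Sarkar}, whose Delaunay embeddings also use the bisectors of edges. \citet{DeSa} extend his construction to higher dimensions, where the required curvature improves with $k$. We use only a plane and do not pursue that improvement. Margins in hyperbolic learning are studied by \citet{Weber}, and \citet{Chen} relate Euclidean crowding to margin bounds.

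\paragraph{Trees in the half-plane.}
Digit coordinates at geometrically decreasing heights are a classical device. \citet[Section~7]{BB} use digit coordinates to place regular trees in the half-plane. Additive distance estimates of the same kind as \eqref{eq:add} underlie the cone construction of \citet{BS} and the analysis of the binary tiling by \citet{PV}. We claim no novelty for this device. Our point is that it accommodates arbitrary weights, gives the required curvature scaling directly, and makes a separate proof of cone separation unnecessary.

\paragraph{Statistical tools.}
Item 2 of Theorem~\ref{thm:euclid} is the standard no-free-lunch argument \citep[Chapter~5]{SSBD}. The estimator in Theorem~\ref{thm:upper} minimizes disagreements, as in \citet{AL}, and is analyzed by the method of \citet{Chernoff}. Using signed sums in place of the empirical means of \citet{RV} removes the need to control how many samples fall in each group. Comparison with an experiment that has no distinguished coin is familiar from bandit lower bounds \citep{Auer}. The Jensen step in Theorem~\ref{thm:lower} is the easy half of the Donsker--Varadhan formula. See \citet{GMS} for closely related inequalities of Fano type that need no packing.

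\subsection{Summary}

The separation follows from a closest pair, the additive estimate \eqref{eq:add} and two exponential moments. As in \citet{RV}, the exponential sample bound concerns the whole Euclidean Lipschitz class needed to fit a cut, while the rate $\Theta(mR\log m)$ concerns the class of paths. The comparison of Lipschitz constants holds for identical targets. Some subtree indicator needs Lipschitz constant $e^{\Omega(R/k)}/B$ in a Euclidean ball, whereas $1/\lambda$ suffices for every subtree indicator in the hyperbolic plane.

\end{document}
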